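# Minimax Efficiency of Local Polynomial Density Estimators at Unknown Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Local polynomial regression corrects boundary bias without being told where the boundary is. We determine what this property costs in density estimation. Near the point of interest the density is $g1_S$. Here $g$ is bounded away from zero and infinity and has a Taylor remainder of integer order $\beta$, and $S\subset\mathbb R^d$ is an unknown set of bounded perimeter which fills a positive fraction of the smoothing window. For $d\ge2$ the minimax rate for the derivative $g^{(\nu)}$ is $n^{-2(\beta-|\nu|)/((d+2)\beta+d(d+1))}$, polynomially slower than the classical rate. It is attained by a polynomial fit to bin counts in which each bin is weighted by its own count.

The main result is the exact asymptotic minimax constant, among all estimators, for the half-width of an equal-tailed confidence interval. It holds for every degree, derivative and limiting local shape of the support. It also holds on the line, when the bound on the number of endpoints is of order strictly between $n^{\beta/(2\beta+1)}$ and $n^2$. A one-step correction of the fit, tuned to the constants of the class but not told the shape, comes arbitrarily close to the minimax constant. That constant is the value of a convex program of isoperimetric type. The program reduces to a maximization over polynomials, exactly for $d=1$ and to within 3% for $d=2$.

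## 1 Introduction

Local polynomial regression has two well-known virtues at a boundary. It needs no information about where the boundary lies (Fan and Gijbels, 1992), and it is efficient at the level of constants. The second point was taken up by Cheng, Fan and Marron (1993), who compared it with all linear estimators at an endpoint. Their published version (1997) states the optimality in a weak minimax sense, and Armstrong and Kolesár (2020) give further efficiency comparisons.

Cheng, Fan and Marron also carried the method over to densities by fitting polynomials to bin counts. In doing so the first virtue is lost. The bins must be laid out on the support, since an empty bin may mean either low density or no support.

For a density on an interval, Cattaneo, Jansson and Ma (2020) restore the automatic correction by smoothing the empirical distribution function. Berry and Sauer (2017) estimate the distance and direction to a smooth unknown boundary. Bertin, Klutchnikoff and Ouimet (2023) obtain minimax rates on complicated known domains. They discuss unknown convex domains, and leave aside the general problem of optimal estimation on an unknown one. For parametric families truncated to an unknown set of bounded surface area, Kontonis, Tzamos and Zampetakis (2019) and Lee, Mehrotra and Zampetakis (2024) bound the sample complexity. These bounds do not identify the optimal rate.

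The purpose of this article is to find the best possible accuracy of automatic boundary correction, in rate and in constant, over supports of bounded perimeter. The answer differs in kind from the one for a known boundary. A higher density on a finely perforated support has the same local averages as a lower density on a solid one. Only the frequency of very close pairs of observations tells them apart. Efficient estimators are therefore built from quadratic statistics, and the constant depends on which hole shapes best conceal a given volume with a given perimeter.

Section 2 introduces the estimator and gives its rate. Section 3 gives the exact constant, and section 4 evaluates it. Proofs are in the appendix.

Several ideas are borrowed. The modulus of continuity and its dual are used as in Donoho and Liu (1991) and Donoho (1994), and the risk criterion is that of Huber (1968). Close pairs are a standard tool for quadratic functionals (Bickel and Ritov, 1988) and for uniform distributions on unknown finite sets (Batu and Canonne, 2017). Kontonis et al. (2019) use a birthday argument for a lower bound. The new steps are a Gaussian limit for randomly perforated supports, and a reflection argument which turns the dual of the geometric problem into a statistic computed bin by bin, with no loss in the constant.

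## 2 Local Polynomial Fit for an Unknown Support

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. Fix an integer $p\ge0$, put $\beta=p+1$, and fix a multi-index $\nu$ with $|\nu|\le p$. Let $\mathcal P$ be the polynomials of degree at most $p$, and write $\ell(q)=\partial^\nu q(0)$.

The volume of a set $A$ is $|A|$. Its perimeter in an open set $U$ is $\operatorname{Per}(A;U)$, and $\operatorname{Per}(A)=\operatorname{Per}(A;\mathbb R^d)$. For $d=1$ the perimeter is the number of endpoints. Fix $C>0$, $0<m<M$, and an open cube $I$ centred at the origin with $M|I|<1$.

**Definition 1** *The class $\mathcal C(L)$ consists of the triples $(f,g,S)$ for which $\operatorname{Per}(S;I)\le L$ and, on $I$,*
$$f=g1_S,\qquad m\le g\le M,\qquad |g(x)-q_g(x)|\le C|x|^\beta\quad\text{for some }q_g\in\mathcal P .$$
*The quantity to be estimated is $T=g^{(\nu)}(0)=\ell(q_g)$.*

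The condition on $g$ is the Taylor condition used by Cheng, Fan and Marron. Nothing is assumed outside $I$. We let $L$ depend on $n$ and define
$$h=\left(\frac{(ML)^d}{n^2}\right)^{1/((d+2)\beta+d(d+1))},\qquad \varepsilon=h^\beta,\qquad b=\frac{\varepsilon h^d}{ML},\qquad \mu=nb^d. \tag{1}$$
Here $h$ is the bandwidth and $b$ is the bin width. One condition is needed:

(A) $L$ is bounded away from zero, $h\to0$, and $nh^{2\beta+d}\to\infty$.

For $d\ge2$, (A) holds for every fixed $L$. For $d=1$ it says that $n^{\beta/(2\beta+1)}\ll L\ll n^2$.

Let $U$ be a fixed cube. Divide $hU$ into congruent cubic bins $Q$ of side $b(1+o(1))$, with centres $t_Q$ and counts $c_Q$. Let $\tilde q\in\mathcal P$ minimize
$$\sum_Q c_Q\left(\frac{c_Q-1}{n|Q|}-q(t_Q)\right)^2. \tag{2}$$
Thus every observation serves as a design point, and its response is the rescaled number of other observations in its bin. Bins outside the support receive no weight. The fit works because $f^2=gf$, whatever $S$ may be.

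**Theorem 1** *Let $0<c_0<1$.*

*(i) Assume (A). Uniformly over the members of $\mathcal C(L)$ with $|S\cap hU|\ge c_0|hU|$, the coefficients of the polynomial $y\mapsto(\tilde q-q_g)(hy)/\varepsilon$ are $O_p(1)$. In particular $\ell(\tilde q)-T=O_p(h^{\beta-|\nu|})$.*

*(ii) Let $d\ge2$, let $L$ be fixed and let $U=(-1,1)^d$. For some $t>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup P\left(|\hat T-T|>t\,h^{\beta-|\nu|}\right)\ge\tfrac14 ,$$
*where the supremum is over the members of $\mathcal C(L)$ with $|S\cap rU|\ge c_0|rU|$ whenever $rU\subset I$.*

**Remark 2.1.** The classical rate is $n^{-(\beta-|\nu|)/(2\beta+d)}$. For a local linear estimate of a planar density, ignorance of a boundary of bounded length changes $n^{-1/3}$ into $n^{-2/7}$. The difficult supports have many small holes. Part (ii) does not apply to classes, such as convex sets, which exclude them.

## 3 Minimax Efficiency

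The constant depends on how the support looks at the scale of the bandwidth. Put $\operatorname{dist}(\Omega,\Omega')=\int_{\Omega\triangle\Omega'}e^{-|y|}dy$. A sequence in $\mathcal C(L)$ has *local shape* $\Omega$ if $\operatorname{dist}(S/h,\Omega)\to0$.

Throughout, $\Omega$ is any measurable set of positive measure. A half-space describes a regular boundary point and a cone describes a corner. The shape $\Omega=[-c,\infty)$ corresponds to estimation at distance $ch$ from an endpoint.

Fix $0<\alpha<1/2$, and let $z$ be the upper $\alpha$ point of the standard normal distribution $\Phi$.

**Definition 2** *A sequence of estimators attains $t$ at $\Omega$ if, along every sequence in $\mathcal C(L)$ with local shape $\Omega$,*
$$\limsup_{n\to\infty}\ \max_\pm P\left(\pm(\hat T-T)>t\,h^{\beta-|\nu|}\right)\le\alpha .$$
*The minimax constant $R_\alpha(\Omega)$ is the infimum of the values attained at $\Omega$ by arbitrary estimators.*

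We now define the relevant modulus of continuity. The covariogram of a bounded set $A$ of finite perimeter is $\gamma_A(u)=|A\cap(A+u)|$. A *mixture* is a finite sum $\sum_la_l\gamma_{A_l}$ with $a_l\ge0$, and its *cost* is $\sum_la_l\operatorname{Per}(A_l)$.

Let $\mathrm{Lip}_c$ be the compactly supported Lipschitz functions on $\mathbb R^d$. Let $\mathcal G$ be the convex set of finite sums
$$\Gamma(y,u)=\sum_la_l(y)\gamma_{A_l}(u),\qquad 0\le a_l\in \mathrm{Lip}_c,\qquad \sum_l\operatorname{Per}(A_l)\int_\Omega a_l\le1 .$$
The last sum is called the total cost. Such a $\Gamma$ describes holes of shape $A_l$ scattered with intensity $a_l(y)$. Their volume per unit volume is $\Gamma(y,0)$, and they create an excess $\Gamma(y,u)$ of pairs at separation $u$.

Let $\mathcal T$ be the set of $\theta\in \mathrm{Lip}_c$ with $|\theta(y)-q_\theta(y)|\le2C|y|^\beta$ for some $q_\theta\in\mathcal P$. For functions of $(y,u)$, the norm and inner product are those of $L^2(\Omega\times\mathbb R^d)$. Define
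$$\omega_\Omega(\delta)=\sup\left\{\ell(q_\theta):\ \theta\in\mathcal T,\ D\in\mathcal G-\mathcal G,\ D(\cdot,0)=\theta,\ \|D\|\le\delta\right\}. \tag{3}$$

**Theorem 2** *Assume (A). For every $p$, $\nu$ and $\Omega$,*
$$R_\alpha(\Omega)=\tfrac12\,\omega_\Omega(\sqrt8\,z),$$
*and this number is positive and finite.*

The efficient estimators are one-step corrections of (2). Let $e_k^Q$, $k\in\mathbb N_0^d$, be the orthonormal cosine basis of an open cube $Q$, extended by zero, with $e_0^Q$ constant on $Q$. For a finitely supported array $a=(a_k)$, put $J_Q(x,x')=\sum_ka_ke_k^Q(x)e_k^Q(x')$ and
$$Z_Q(q)=\frac1{\varepsilon h^d}\left\{\frac1{n^2}\sum_{i\ne j}J_Q(X_i,X_j)-a_0\,q(t_Q)\frac{c_Q}n\right\}. \tag{4}$$
The estimators have the form
$$\hat T=\ell(\tilde q)+h^{\beta-|\nu|}\left\{\frac1{\tilde q(0)}\sum_QZ_Q(\tilde q)+B\right\}. \tag{5}$$
Here $B$ is a constant, the bins have side of order $b$, and both the side and the array $a$ vary across the window. These choices can be made from the data.

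**Theorem 3** *Assume (A) and let $\eta>0$. There is one sequence of estimators, not depending on $\Omega$, which attains $R_\alpha(\Omega)+\eta$ at every $\Omega$. It has the form (5), with tuning selected on a vanishing fraction of the sample.*

**Remark 3.1.** The estimators use the constants of the class, including $L$, and their weights come from a duality argument. We claim neither adaptation to these constants nor an exact constant under squared error loss.

## 4 Evaluation of the Constant

Put $r=(d+2)/(d+1)$ and define
$$\Psi(q)=\sum_\pm\left(\int_\Omega\left(\pm q(y)-2C|y|^\beta\right)_+^r\,dy\right)^{d+1},\qquad \omega^*(x)=\sup\{\ell(q):q\in\mathcal P,\ \Psi(q)\le x\}.$$
This is a finite-dimensional convex problem. It involves the soft-thresholded polynomials of Sacks and Ylvisaker (1978), with the exponent $r$ in place of $2$.

Let $v_d$ be the volume of the unit ball $\mathbb B$, with $v_0=1$. Define
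$$\kappa_d^-=\frac{2v_d}{(d+1)(d+2)}\left(\frac{d\,v_d}{v_{d-1}}\right)^d,\qquad \kappa_d^+=\frac{d^d}{v_d^2}\int\gamma_{\mathbb B}^2 ,$$
$$\kappa_d=\inf\left\{\int(G_1-G_0)^2:\ G_0,G_1\text{ mixtures of cost at most }1,\ G_1(0)-G_0(0)=1\right\}.$$

**Theorem 4** *We have $\kappa_d^-\le\kappa_d\le\kappa_d^+$. For all $p$, $\nu$, $\Omega$ and $\delta>0$,*
$$0<\omega^*(\delta^2/\kappa_d^+)\le\omega_\Omega(\delta)\le\omega^*(\delta^2/\kappa_d^-)<\infty .$$
*The ratio of the two bounds is at most $(\kappa_d^+/\kappa_d^-)^{1/(d+2)}$. If $p\le1$, $\nu=0$ and $\Omega=-\Omega$, then $\omega_\Omega(\delta)=\omega^*(\delta^2/\kappa_d)$.*

Direct integration gives the following values.

| $d$ | $\kappa_d^-$ | $\kappa_d^+$ | $(\kappa_d^+/\kappa_d^-)^{1/(d+2)}$ |
|---|---|---|---|
| 1 | $4/3$ | $4/3$ | 1 |
| 2 | $\pi^3/6$ | $4\pi-64/(3\pi)$ | 1.028 |
| 3 | $128\pi/15$ | $408\pi/35$ | 1.064 |

For example, take $p=1$, $\nu=0$ and $\Omega=\mathbb R^d$. The minimax half-width $R_\alpha(\Omega)h^2$ is
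$$2\left(\frac{CMLz^2}{3\pi^2n^2}\right)^{1/4}\quad(d=1),\qquad \frac12\left(\frac{8z^2}{\kappa_2}\right)^{1/7}\left(\frac{14C}{3\pi}\right)^{3/7}\left(\frac{ML}{n}\right)^{2/7}\quad(d=2).$$

**Remark 4.1.** The triangular function $(1-|u|)_+$, which is the weight singled out by Cheng, Fan and Marron, reappears here as a function of the distance between two observations. It produces $\kappa_d^-$, while spherical holes produce $\kappa_d^+$. The two agree on the line because an interval has a triangular covariogram. We do not know $\kappa_d$ in closed form for $d\ge2$.

## APPENDIX

From (1),
$$n^2\varepsilon^2h^db^d=1,\qquad \mu=(nh^{2\beta+d})^{-1},\qquad (h/b)^d=(\varepsilon\mu)^{-2},\qquad \frac{bL}{\varepsilon h^d}=\frac1M. \tag{6}$$
Under (A), the quantities $\varepsilon$, $\mu$, $b/h$, $b/\varepsilon$ and $h^{d-1}/L$ all tend to zero. For the last of these when $d=1$, note that $ML=1/(\varepsilon\mu^2)$.

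We use the following standard facts about perimeter (Ambrosio, Fusco and Pallara, 2000; Galerne, 2011).

(P1) For a cube $Q$ of side $s$, $\min(|S\cap Q|,|Q\setminus S|)\le c\,s\operatorname{Per}(S;Q)$, with $c$ depending only on $d$.

(P2) For Lipschitz $e$, $\int\operatorname{Per}(\{e>t\};Q)\,dt=\int_Q|\nabla e|$.

(P3) Perimeter is subadditive under unions and intersections. Reflecting a subset of a cube across a face creates no perimeter on that face.

(P4) The mean of $|A|-\gamma_A(u)$ over $|u|=\rho$ is at most $c_d\,\rho\operatorname{Per}(A)$, where $c_d=v_{d-1}/(dv_d)$.

### I. Proof of Theorem 1(i)

The statistics (2) and (5) use only a window of probability $O(h^d)$. The total variation distance between $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ is at most $\pi$ (Barbour and Hall, 1984). In the upper bounds we may therefore take the data to be a Poisson process of intensity $nf$. Put
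$$\mathcal E_Q(S)=a_0|S\cap Q|-\sum_ka_k\Big(\int_Se_k^Q\Big)^2 .$$

**Lemma 1** *Fix $a$ and a cube $U$. Let $Q\subset hU$ have side between two fixed positive multiples of $b$, and let $Z_Q=Z_Q(q_g)$. Uniformly in $Q$ and over $\mathcal C(L)$, we have $\mathcal E_Q(S)=O(b\operatorname{Per}(S;Q))$ and*
$$\varepsilon h^d\,EZ_Q=a_0\int_Q(g-q_g)f-g(0)^2\mathcal E_Q(S)+o\big(\varepsilon|Q|+b\operatorname{Per}(S;Q)\big), \tag{7}$$
$$EZ_Q^2\le\varepsilon^2\mu^2\Big\{2\iint J_Q(x,x')^2f(x)f(x')\,dx\,dx'+o(1)\Big\},\qquad E|Z_Q|^3=O(\varepsilon^3\mu^2). \tag{8}$$

*Proof.* Let $\mathcal E(u,v)=a_0\int_Quv-\iint J_Q(x,x')u(x)v(x')$. Since $J_Q=O(b^{-d})$, we have $\mathcal E(u,v)=O(\|u\|_1\|v\|_\infty)$, with norms taken on $Q$. Also $\mathcal E(1,v)=0$, so $1_S$ may be replaced by $-1_{Q\setminus S}$. Hence (P1) gives
$$\mathcal E(1_S,v)=O\big(b\operatorname{Per}(S;Q)\|v\|_\infty\big).$$
Taking $v=1_S$ proves the first claim.

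Because $f^2=gf$,
$$\varepsilon h^dEZ_Q=a_0\int_Q\{g-q_g(t_Q)\}f-\mathcal E(f,f).$$
The coefficients of $q_g$ are bounded over the class, so $q_g$ varies by $O(b)=o(\varepsilon)$ on $Q$. Thus $f=\{q_g(t_Q)+O(\varepsilon)\}1_S$ on $Q$, and
$$\mathcal E(f,f)=q_g(t_Q)^2\mathcal E_Q(S)+O(\varepsilon b\operatorname{Per}(S;Q))+O(\varepsilon^2|Q|).$$
As $q_g(t_Q)=g(0)+o(1)$, this proves (7).

By (6),
$$Z_Q=\varepsilon\sum_{i\neq j}b^dJ_Q(X_i,X_j)-\varepsilon\mu a_0q_g(t_Q)c_Q ,$$
which is $O(\varepsilon\{c_Q(c_Q-1)+\mu c_Q\})$. The count $c_Q$ is Poisson with mean $O(\mu)$. This gives the third moment bound, and shows that the event $c_Q\ne2$ contributes $O(\varepsilon^2\mu^3)$ to $EZ_Q^2$. On $c_Q=2$ we have $Z_Q=\varepsilon\{2b^dJ_Q(x,x')+O(\mu)\}$, and the configuration has density at most $n^2f(x)f(x')/2$. This proves (8). ∎

Let $\mathbf m(y)$ be the vector of monomials of degree at most $p$, and put $\mathbf m_Q=\mathbf m(t_Q/h)$. Write $(\tilde q-q_g)(hy)=\varepsilon\,\mathbf m(y)^T\zeta$. The normal equations of (2) are
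$$\Big(\frac1{nh^d}\sum_Qc_Q\mathbf m_Q\mathbf m_Q^T\Big)\zeta=\sum_Q\mathbf m_QZ_Q,$$
where $a_0=1$ and all other $a_k$ vanish. There are $O((\varepsilon\mu)^{-2})$ bins and $\sum_Q\operatorname{Per}(S;Q)\le L$. By Lemma 1 and (6), the right side has bounded mean and variance.

Since $nh^d\to\infty$, the matrix on the left is $g(0)\int_{U\cap(S/h)}\mathbf m\mathbf m^T+o_p(1)$. By compactness, $|\{y\in U:|q(y)|\le s\}|\to0$ as $s\to0$, uniformly over polynomials $q$ with unit coefficient vector. The least eigenvalue of the integral is therefore bounded away from zero. Hence $\zeta=O_p(1)$.

### II. Proof of Theorem 4

*Upper bound.* Let $\theta$ and $D=\Gamma_1-\Gamma_0$ be feasible in (3), and let $\lambda_i(y)$ be the cost of $\Gamma_i(y,\cdot)$. We have $\Gamma_0(y,u)\le\Gamma_0(y,0)$. So by (P4), the mean of $D(y,u)$ over $|u|=\rho$ is at least $\theta(y)-c_d\lambda_1(y)\rho$. Where $\theta(y)>0$, Jensen's inequality gives
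$$\int D(y,u)^2du\ge\int\big(\theta(y)-c_d\lambda_1(y)|u|\big)_+^2du=\kappa_d^-\,\theta(y)^{d+2}\lambda_1(y)^{-d}.$$
The same calculation shows that $\kappa_d\ge\kappa_d^-$.

Since $\int_\Omega\lambda_1\le1$, Hölder's inequality gives $\int_\Omega\theta_+^{d+2}\lambda_1^{-d}\ge(\int_\Omega\theta_+^r)^{d+1}$. Where $\theta<0$, use $\lambda_0$ instead. As $\theta_\pm\ge(\pm q_\theta-2C|y|^\beta)_+$, we obtain $\|D\|^2\ge\kappa_d^-\Psi(q_\theta)$, which is the upper bound.

It is finite, because a bound on $\Psi(q)$ bounds the $L^r$ norm of $q$ on a bounded part of $\Omega$ of positive measure. For $0<s\le1$ we have $\Psi(sq)\le s^{d+2}\Psi(q)<\infty$. This gives both the positivity of $\omega^*$ and the claim about the ratio.

*Lower bound.* Let $(G_1,G_0)$ be admissible for $\kappa_d$, and let $0\le\theta\in\mathrm{Lip}_c$. Put
$$\Gamma_i(y,u)=\theta(y)G_i(\varphi(y)u),\qquad \varphi=\theta^{1/(d+1)}\Big/\int_\Omega\theta^r ,$$
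taking $\varphi=1$ if the integral vanishes. Since $\gamma_A(su)=s^d\gamma_{A/s}(u)$, the total costs are at most $\int_\Omega\theta\varphi\le1$. Also $D(\cdot,0)=\theta$ and
$$\|D\|^2=\Big(\int_\Omega\theta^r\Big)^{d+1}\int(G_1-G_0)^2. \tag{9}$$
To obtain finite sums, add a small constant to $\varphi$ and interpolate between finitely many of its values with a Lipschitz partition of unity. The costs and the norm change arbitrarily little. Multiplying $\theta$ and the $\Gamma_i$ by a factor slightly below one then restores the constraints.

Take $G_0=0$ and $G_1=\gamma_A/|A|$, where $A$ is a ball of radius $d$. Then $G_1$ has cost one and $\int G_1^2=\kappa_d^+$, so $\kappa_d\le\kappa_d^+$. Given $q$, let
$$\theta=(q-2C|y|^\beta)_+-(-q-2C|y|^\beta)_+ .$$
This lies in $\mathcal T$ and has $q_\theta=q$. Build $\Gamma_1$ from $\theta_+$ and $\Gamma_0$ from $\theta_-$, using this $G_1$ for both. Then $\|D\|^2=\kappa_d^+\Psi(q)$, which proves the lower bound.

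*The symmetric case.* Suppose two mixtures of cost at most one have $G_1(0)-G_0(0)=t>0$. Replacing $G_i(u)$ by $G_i(tu)/t$ shows that $\int(G_1-G_0)^2\ge\kappa_dt^{d+2}$. Apply this to
$$G_i(u)=\int_{\Omega\cap\{\varphi>0\}}\varphi(y)\,\Gamma_i\big(y,u/\varphi(y)\big)\,dy,$$
where $\varphi\ge0$ is simple with bounded support. These are mixtures of cost at most one. The Minkowski and Cauchy–Schwarz inequalities give
$$\kappa_d\Big(\int_\Omega\varphi\theta\Big)_+^{d+2}\le\|D\|^2\int_\Omega\varphi^{d+2}.$$
Optimizing over $\varphi$ yields $\|D\|^2\ge\kappa_d(\int_\Omega\theta_+^r)^{d+1}$.

Now let $p\le1$ and $\Omega=-\Omega$. By convexity, removing the linear term of $q$ does not increase $\int_\Omega(q-2C|y|^\beta)_+^r$. For $\nu=0$ it follows that positive constants $q$ suffice in $\omega^*$, and that $\omega_\Omega(\delta)\le\omega^*(\delta^2/\kappa_d)$. For such $q$ the function $\theta$ above is nonnegative, and (9) gives the reverse inequality.

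### III. Proof of the lower bounds in Theorems 1 and 2

Put $\delta=\sqrt8z$ and let $t<\omega_\Omega(\delta)/2$. After shrinking a nearly optimal solution of (3), we have $\theta$ and $D=\Gamma_1-\Gamma_0$ with $\ell(q_\theta)>2t$, $\|D\|<\delta$, and both total costs below one. Write $\Gamma_i=\sum_la_{il}\gamma_{A_{il}}$.

*Step 1. Two priors with the same mean density.* With $y=x/h$ and $M'=M-\varepsilon\|\theta\|_\infty$, let
$$g_1=M'+\tfrac\varepsilon2\theta(y),\qquad g_0=M'-\tfrac\varepsilon2\theta(y),\qquad \pi_i(x)=\frac{\varepsilon\,\Gamma_i(y,0)}{g_i(x)}.$$
For large $n$ both $g_i$ satisfy Definition 1, and their targets differ by $\ell(q_\theta)h^{\beta-|\nu|}$. Since $D(\cdot,0)=\theta$,
$$g_1(1-\pi_1)=g_0(1-\pi_0)=:\bar f. \tag{10}$$

Choose finite unions of dyadic cubes $\Omega_n\to\Omega$. Since $h^{d-1}/L\to0$, the convergence can be made so slow that $\operatorname{Per}(h\Omega_n)=o(L)$. Fix a large $R$, and take $R_n\in[R,2R)$ such that $h/(R_nb)$ is a power of two. Slowing the convergence further if necessary, $h\Omega_n$ is a union of grid cells $Q$ of side $R_nb$.

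Call such a cell active if some $a_{il}(x/h)$ is nonzero on it. There are $O((\varepsilon\mu)^{-2})$ active cells. Let $a_{il}^Q$ be the infimum of $a_{il}(x/h)$ over $Q$, and put
$$\Gamma_i^Q=\sum_la_{il}^Q\gamma_{A_{il}},\qquad e_i(x)=\pi_i(x)-\varepsilon\Gamma_i^Q(0)/M,\quad x\in Q.$$
Then $0\le e_i=o(\varepsilon)$ and $|\nabla e_i|=O(\varepsilon/h)$, uniformly.

Under prior $i$, each active cell independently receives a hole $H$ according to the following mutually exclusive alternatives.

(a) For each $l$, with probability $\varepsilon a_{il}^QR_n^d/M$, the hole is a uniformly random translate of $bA_{il}$ in $Q$, regarded as a torus.

(b) With probability $\sup_Qe_i$, the hole is $\{x\in Q:e_i(x)>V\}$, where $V$ is uniform on $(0,\sup_Qe_i)$.

(c) Otherwise the hole is empty.

It follows that $P(H\neq\emptyset)=O(\varepsilon)$ and
$$P(x\in H)=\pi_i(x),\qquad P(x,x'\in H)=\frac\varepsilon M\,\Gamma_i^Q\Big(\frac{x-x'}b\Big)+o(\varepsilon), \tag{11}$$
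with $x-x'$ taken on the torus.

Let $S$ be $h\Omega_n$ with the holes removed, and put $f=g_i1_S$ on $I$. Outside $I$, let $f$ be the appropriate multiple of a fixed density. By (10) and (11), the prior mean of $f$ on $I$ is exactly $\bar f1_{h\Omega_n}$ under both priors.

*Step 2. The priors concentrate on the class.* A hole of type (a) has perimeter $b^{d-1}\operatorname{Per}(A_{il})$ unless it wraps around the torus. Wrapping has conditional probability $O(1/R)$ and adds $O(b^{d-1})$, with constants not depending on $R$. By (6), the expected total perimeter of these holes is at most
$$L\Big\{\sum_l\operatorname{Per}(A_{il})\int_\Omega a_{il}+O(1/R)+o(1)\Big\}.$$
The variance of their total perimeter is $O(b^{d-1}L)=o(L^2)$.

By (P2), holes of type (b) contribute an expected perimeter of at most
$$\int_Q|\nabla e_i|+\operatorname{Per}(Q)\sup_Qe_i=o(\varepsilon b^{d-1})$$
per cell, hence $o(L)$ in all. The expected volume of all holes is $O(\varepsilon h^d)$.

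So for large fixed $R$, with prior probability tending to one, $\operatorname{Per}(S;I)\le L$ and the holes have volume at most $\sqrt\varepsilon h^d$. Any sequence of such draws lies in $\mathcal C(L)$ and has local shape $\Omega$.

*Step 3. The likelihood ratio.* Give the statistician a Poisson process of intensity $n_+f$, where $n_+=n+n^{2/3}$. With probability tending to one it contains a sample of size $n$.

For an active cell let $Y=n_+\int_Q(f-\bar f)$. Then $EY=0$ and $Y=O(\mu\{1_{H\ne\emptyset}+\varepsilon\})$. Hence $E|Y|=O(\mu\varepsilon)$ and $EY^2=O(\mu^2\varepsilon)$.

Summing over cells gives $n\operatorname{Var}(\int_If)=O(1/(n\varepsilon))\to0$. The mass outside $I$ is at least $1-M|I|>0$. At a cost $o(1)$ in total variation, we may therefore replace that mass by its prior mean. The data outside the active cells then carry no information, and the active cells are independent under each prior mixture.

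Relative to the Poisson process of intensity $n_+\bar f$ on $Q$, the mixture density of a configuration $x_1,\dots,x_k$ is
$$\Lambda_i=\frac{E\left[1\{x_1,\dots,x_k\notin H\}\,e^{-Y}\right]}{\prod_{j\le k}(1-\pi_i(x_j))}.$$
The event $H=\emptyset$ shows that $\Lambda_i\ge1/2$ for large $n$. The moment bounds on $Y$ and (11) give
$$\Lambda_i-1=\begin{cases}O(\mu^2\varepsilon),&k=0,\\ O(\mu\varepsilon),&k=1,\\ (\varepsilon/M)\,\Gamma_i^Q((x_1-x_2)/b)+o(\varepsilon),&k=2,\\ O(2^k\varepsilon),&k\ge3.\end{cases}$$

Let $W_Q=\Lambda_1/\Lambda_0-1$, which has mean zero under mixture $0$. The reference count is Poisson with mean $O(\mu)$, and $\bar f\to M$. Therefore
$$EW_Q^2=\tfrac12n^2\varepsilon^2b^d|Q|\int(\Gamma_1^Q-\Gamma_0^Q)^2du+o(\varepsilon^2\mu^2),\qquad E|W_Q|^3=O(\varepsilon^3\mu^2).$$
By (6), $\sum EW_Q^2\to\sigma^2:=\|D\|^2/2$ and $\sum E|W_Q|^3\to0$. Lyapunov's theorem and a Taylor expansion show that the log likelihood ratio $\sum\log(1+W_Q)$ converges in law to $N(-\sigma^2/2,\sigma^2)$. The least sum of the two testing errors therefore tends to $2\Phi(-\sigma/2)$. This exceeds $2\alpha$, since $\sigma<2z$.

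*Step 4. Conclusion.* Given $\hat T$, test between the priors by comparing it with the midpoint of the two targets. An error under prior $0$ implies $\hat T-T>th^{\beta-|\nu|}$. An error under prior $1$ implies $T-\hat T>th^{\beta-|\nu|}$. By Steps 2 and 3, $t$ is not attained at $\Omega$. Thus $R_\alpha(\Omega)\ge\omega_\Omega(\sqrt8z)/2$.

For Theorem 1(ii), take $\alpha=1/4$ and $\Omega_n=\Omega=\mathbb R^d$. It remains to check the volume condition. With probability $1-O(\varepsilon)$, the cells touching the origin have no holes. For each $r=2^jR_nb$, Markov's inequality shows that the holes fill more than a fraction $2^{-d}(1-c_0)$ of $rU$ with probability $O(\varepsilon)$. Only $O(\log(h/b))$ values of $j$ are needed before $rU$ contains all active cells, and $\varepsilon\log(h/b)\to0$ for fixed $L$. The condition thus holds for all $r$ with probability tending to one.

### IV. Construction of the efficient weights

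**Lemma 2** *Let $\delta>0$. There are a function $w$ with $\int_\Omega|w|(1+|y|^\beta)<\infty$, a kernel $K\in L^2(\Omega\times\mathbb R^d)$ and numbers $B_0,B_1\ge0$ such that $\int_\Omega wq=\ell(q)$ for all $q\in\mathcal P$, and*
$$-B_0\le\int_\Omega w\,\Gamma(\cdot,0)-\langle K,\Gamma\rangle\le B_1\quad\text{for all }\Gamma\in\mathcal G, \tag{12}$$
$$2C\int_\Omega|w||y|^\beta+B_0+B_1+\delta\|K\|\le\omega_\Omega(\delta). \tag{13}$$

*Proof.* For $e\in\mathrm{Lip}_c$ and $F\in L^2(\Omega\times\mathbb R^d)$, let
$$v(e,F)=\sup\{\ell(q_\theta):\theta\in\mathcal T,\ D\in\mathcal G-\mathcal G,\ \theta-D(\cdot,0)=e,\ \|D-F\|\le\delta\}.$$
This function is concave, and $v(0,0)=\omega_\Omega(\delta)$ is finite by Theorem 4.

It is nonnegative whenever the seminorm $\|e\|_{L^1(\Omega)}+\|e\|_{L^2(\Omega)}+\|F\|$ is small. To see this, take $\theta=0$ and $D=e_-\gamma_A-e_+\gamma_A$ with $A$ the unit cube. By the Hahn–Banach theorem, $v$ has a continuous supergradient at the origin. That is,
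$$v(e,F)\le\omega_\Omega(\delta)+\int_\Omega we+\langle K,F\rangle$$
for some $w\in L^\infty+L^2$ and $K\in L^2$.

Take $F=D-\delta K/\|K\|$, or $F=D$ if $K=0$. For all $\theta\in\mathcal T$ and $D\in\mathcal G-\mathcal G$, now unrelated, we get
$$\Big\{\ell(q_\theta)-\int_\Omega w\theta\Big\}+\Big\{\int_\Omega wD(\cdot,0)-\langle K,D\rangle\Big\}+\delta\|K\|\le\omega_\Omega(\delta).$$
The supremum of the second bracket is $B_0+B_1$, where $B_0,B_1$ are the best constants in (12).

In the first bracket take $\theta=-2C|y|^\beta\chi$, where $\chi\in\mathrm{Lip}_c$, $|\chi|\le1$, approximates the sign of $w$. This proves (13) and the integrability of $w$.

Finally take $\theta=q\chi_N$, where the cutoff $0\le\chi_N\le1$ equals one on $|y|\le N$. This lies in $\mathcal T$ for large $N$. Letting $N\to\infty$ shows that the linear functional $\ell(q)-\int_\Omega wq$ is bounded above on $\mathcal P$. It therefore vanishes. ∎

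The kernel $K$ need not be integrable, and (12) concerns whole holes rather than the part of a support lying in one bin. The next lemma removes both difficulties.

**Lemma 3** *Suppose $w\in\mathbb R$, $K\in L^2(\mathbb R^d)$ and $B_0,B_1\ge0$ satisfy*
$$-B_0\operatorname{Per}(A)\le w|A|-\int K\gamma_A\le B_1\operatorname{Per}(A) \tag{14}$$
*for all bounded $A$ of finite perimeter. For each $\eta>0$ there are $R>0$ and a finitely supported array $a$ with $a_0=w$ and $R^{-d}\sum a_k^2\le\int K^2+\eta$ such that, for $Q=(0,R)^d$ and all $A\subset Q$ of finite perimeter,*
$$-(B_0+\eta)\operatorname{Per}(A;Q)\le\mathcal E_Q(A)\le(B_1+\eta)\operatorname{Per}(A;Q). \tag{15}$$

*Proof.* Condition (14) is preserved by orthogonal transformations of $K$, by the dilations $s^{-d}K(u/s)$ with $s\le1$, and by averaging. First average over the orthogonal group. This does not increase the norm, and it gives the Fourier transform a real radial profile $\phi$.

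Next average over $s\in[1-\tau,1]$, with $\tau$ so small that $\int K^2$ increases by less than $\eta/2$. The transform $\hat K$ of the resulting kernel is radial and continuous off the origin, and
$$\hat K(\xi)^2\le\frac1{\tau|\xi|}\int_{(1-\tau)|\xi|}^{|\xi|}\phi(\rho)^2d\rho=O(|\xi|^{-d}). \tag{16}$$

Put $a_0=w$, and $a_k=\hat K(\pi k/R)$ for $k\ne0$. For $k\neq0$ and $\xi\in(\pi/R)(k+[0,1)^d)$, (16) gives
$$a_k^2\le c|\xi|^{-1}\int_{|\xi|/c}^{|\xi|}\phi^2,$$
with $c$ not depending on $R$. This bound is integrable over $\mathbb R^d$ by Fubini's theorem. Dominated convergence and Plancherel's identity give $R^{-d}\sum_ka_k^2\to\int K^2$ as $R\to\infty$. Fix $R$ large enough for the required bound on this sum.

Reflect $A$ repeatedly in the faces of $Q$ to obtain a $2R$-periodic set $A^\#$. By (P3), its perimeter per unit volume is $R^{-d}\operatorname{Per}(A;Q)$. Let $\hat c_k$, $k\in\mathbb Z^d$, be the Fourier coefficients of its indicator.

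Apply (14) to $A^\#\cap(x+N\mathbb B)$, average over $x$ in a period, and divide by $|N\mathbb B|$. The averaged perimeter is at most $R^{-d}\operatorname{Per}(A;Q)+O(1/N)$. The middle term of (14) becomes
$$\frac{w|A|}{R^d}-\sum_{k\in\mathbb Z^d}|\hat c_k|^2\int K(u)\frac{\gamma_{N\mathbb B}(u)}{|N\mathbb B|}\,e^{i\pi k\cdot u/R}du. \tag{17}$$

For $k=0$ the integral tends to $w$ as $N\to\infty$, by (14) applied to $N\mathbb B$. For $k\ne0$ it is the value at $\pi k/R$ of the convolution of $\hat K$ with a probability density of size $O(N^d(1+N|\xi|)^{-d-1})$. The function $\hat K$ is integrable near the origin, and bounded and continuous away from it. These integrals are therefore uniformly bounded and tend to $\hat K(\pi k/R)$.

Grouping the frequencies that differ only in signs shows that (17) tends to $R^{-d}\mathcal E_Q(A)$. This proves (15), without the $\eta$, for the infinite array.

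Finally, $a_k\to0$ by (16), and by (P1)
$$\sum_{k\ne0}\Big(\int_Ae_k^Q\Big)^2=\frac{|A|\,|Q\setminus A|}{|Q|}\le cR\operatorname{Per}(A;Q).$$
Setting $a_k=0$ for all sufficiently large $|k|$ thus changes $\mathcal E_Q(A)$ by at most $\eta\operatorname{Per}(A;Q)$. ∎

### V. Proof of the upper bound in Theorem 2

Apply Lemma 2 with $\delta=\sqrt8z$, and let $0<\eta<1$. For a cube $E$ with $|E\cap\Omega|>0$, let $w_E$ and $K_E(u)$ be the averages of $w(y)$ and $K(y,u)$ over $y\in E\cap\Omega$. Choose finitely many disjoint dyadic cubes $E$ such that $\bar w=\sum w_E1_E$ satisfies
$$\int_\Omega|\bar w-w|(1+|y|^\beta)\le\eta. \tag{18}$$
By Jensen's inequality, $\sum_E|E\cap\Omega|\int K_E^2\le\|K\|^2$.

In (12) take $\Gamma=\chi(y)\gamma_A(u)/(\operatorname{Per}(A)\int_\Omega\chi)$, with $0\le\chi\in\mathrm{Lip}_c$ tending to $1_E$. This shows that $(w_E,K_E)$ satisfies (14). Lemma 3, with a small enough tolerance, gives $R_E$ and $a^E$ which satisfy (15) and
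$$\sum_E|E\cap\Omega|\,R_E^{-d}\sum_k(a_k^E)^2\le(\|K\|+\eta)^2. \tag{19}$$

Divide each $hE$ into congruent bins of side $R_Eb(1+o(1))$, and use the array $a^E$ there. Compute $\tilde q$ on a cube $U$ with $|U\cap\Omega|>0$, chosen independently of $\eta$. Define $\hat T$ by (5), with $B=(B_1-B_0)/2$.

Consider any sequence, or subsequence, with local shape $\Omega$. Put $\psi(y)=(\tilde q-q_g)(hy)/\varepsilon$. Its coefficients are $O_p(1)$ by Theorem 1(i), so
$$\sum_QZ_Q(\tilde q)=\sum_QZ_Q(q_g)-\frac1{nh^d}\sum_Q(\bar w\psi)(t_Q/h)\,c_Q=\sum_QZ_Q(q_g)-g(0)\int_\Omega\bar w\psi+o_p(1).$$
Let $N_n=\sum_QZ_Q(q_g)/g(0)$, which is $O_p(1)$ by Lemma 1. Since $\tilde q(0)=g(0)+o_p(1)$ and $\ell(\psi)=\int_\Omega w\psi$,
$$\frac{\hat T-T}{h^{\beta-|\nu|}}=N_n+B+\int_\Omega(w-\bar w)\psi+o_p(1). \tag{20}$$
By (18), the integral is at most $\eta V_n$ in absolute value, where $V_n=\sup_y|\psi(y)|/(1+|y|^\beta)$. The variables $V_n$ are uniformly tight and do not depend on $\eta$.

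*Bias.* The first term of (7) contributes at most $C\int_\Omega|\bar w||y|^\beta+o(1)$ in absolute value to $EN_n$. The second contributes $-g(0)(\varepsilon h^d)^{-1}\sum_Q\mathcal E_Q(S)$. Rescale (15) to the bins, and use $\sum_Q\operatorname{Per}(S;Q)\le L$, (6) and $g(0)\le M$. This places the second contribution in $[-B_1-\eta,B_0+\eta]$, up to $o(1)$. Hence
$$|EN_n+B|\le C\int_\Omega|w||y|^\beta+\tfrac12(B_0+B_1)+(C+1)\eta+o(1). \tag{21}$$

*Variance.* For $x\in Q$ put $\varphi_n(x/h)=b^d\int J_Q(x,x')^2dx'$, and let $\varphi_n=0$ off the bins. These functions are uniformly bounded. Their mean over each bin in $E$ tends to $R_E^{-d}\sum_k(a_k^E)^2$. As the rescaled bins shrink, $\varphi_n$ converges weak-* on $E$ to this constant. Also $1_{S/h}\to1_\Omega$ in $L^1(E)$. By (8), (6) and (19),
$$\operatorname{Var}N_n\le2\int_{S/h}\varphi_n+o(1)\le s^2+o(1),\qquad s=\sqrt2(\|K\|+\eta).$$
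The summands of $N_n$ are independent, and their third absolute moments add up to $O(\varepsilon)$. Every subsequential limit law of $N_n-EN_n$ is therefore centred normal with variance at most $s^2$.

By (13) and (21),
$$|EN_n+B|+zs\le\tfrac12\omega_\Omega(\sqrt8z)+O(\eta)+o(1).$$
Let $t=\frac12\omega_\Omega(\sqrt8z)+3\tau$ with $\tau>0$. For small $\eta$, (20) shows that each tail probability in Definition 2 has upper limit at most
$$1-\Phi(z+\tau/s)+\limsup_nP(\eta V_n>\tau).$$
Since $s\le\sqrt2(\|K\|+1)$, this is strictly below $\alpha$ once $\eta$ is small enough. The choice of $\eta$ does not depend on the sequence. So $t$ is attained, and Theorem 2 is proved.

### VI. Proof of Theorem 3

For each $\Omega$, take the estimator $\hat T^\Omega$ of part V with $t=R_\alpha(\Omega)+\eta/2$. There is $\rho(\Omega)>0$ such that, for all large $n$, both of its tail probabilities are at most $\alpha$ whenever $\operatorname{dist}(S/h,\Omega)<\rho(\Omega)$. Otherwise some subsequence with local shape $\Omega$ would contradict the strict inequality in part V.

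For fixed $\theta,\Gamma_0,\Gamma_1$, the costs and the norm in (3) are continuous in $\Omega$. Any feasible point can be shrunk slightly to make its cost and norm constraints strict. Hence $R_\alpha$ is lower semicontinuous. Decrease $\rho(\Omega)$ so that $R_\alpha(\Omega)\le R_\alpha(\Omega')+\eta/2$ whenever $\operatorname{dist}(\Omega',\Omega)<\rho(\Omega)$.

The space of shapes is separable. It is therefore covered by countably many open balls with centres $\Omega_j$ and radii $\rho(\Omega_j)/2$.

Set aside $n'=o(n)$ observations, with $n'h^d\to\infty$. From them form a histogram with cells of side $s_nh$, where $s_n\to0$ and $n'(s_nh)^d\to\infty$. Let $\hat S$ be the set where the histogram exceeds $m/2$. Along a sequence with local shape $\Omega$, the rescaled histogram differs from $g(0)1_\Omega$ by $o_p(1)$ locally in $L^1$. Hence $\operatorname{dist}(\hat S/h,\Omega)\to0$ in probability.

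Select the first $j$ with $\operatorname{dist}(\hat S/h,\Omega_j)<\rho(\Omega_j)/2$, or $j=1$ if there is none. Apply $\hat T^{\Omega_j}$ to the remaining observations, with $n-n'$ in place of $n$ in (2) and (4). This alters the identities (6) only by factors $1+o(1)$, so the preceding arguments apply to these versions of the estimators.

With probability tending to one, the selected $j$ lies in a fixed finite set of indices for which $\operatorname{dist}(\Omega,\Omega_j)\le\rho(\Omega_j)/2$. The selection is independent of the remaining data. Thus each tail probability at $R_\alpha(\Omega_j)+\eta/2\le R_\alpha(\Omega)+\eta$ is at most $\alpha+o(1)$. This completes the proof.
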